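# SMOOTHED POLYNOMIAL ALGORITHMS FOR LINEAR COMPLEMENTARITY PROBLEMS WITH A FIXED NUMBER OF NEGATIVE EIGENVALUES

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the symmetric part of the matrix of a linear complementarity problem has $k$ negative eigenvalues. The problem is polynomial for $k=0$ and NP-complete for $k\le2$. Let the data receive a Gaussian perturbation of relative size $\sigma$ that leaves the symmetric part unchanged. For every fixed $k$, all solutions of the perturbed problem can then be found in expected time polynomial in the input size and $1/\sigma$, and the expected number of pivots of Lemke's algorithm is polynomial.

A polynomial pivot bound also holds for quadratic programs with fixed $k$ whose constraints, linear terms and Hessian factors are perturbed. In this model Lemke's algorithm solves convex quadratic programs in a smoothed polynomial number of pivots. Over a polytope of radius $R$, perturbing only the linear term allows exact global minimization in expected time $C^k(1+\nu R/\sigma)^k$ times a fixed polynomial. Here $\nu$ bounds the moduli of the negative eigenvalues.

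**Key Words:** linear complementarity problem, quadratic programming, Lemke's algorithm, smoothed analysis, negative eigenvalues.

---

Linear programs, quadratic programs and bimatrix games all lead to the linear complementarity problem (LCP). Its data are an $n\times n$ matrix $M$ and a vector $q$, and it asks for $z$ with

$$z\ge0,\qquad w=Mz+q\ge0,\qquad z^Tw=0 .$$

We call the number of negative eigenvalues of $(M+M^T)/2$ the *index* of $M$ and denote it by $k$. Adler, McLean and Provan [1] showed that the ellipsoid method processes problems of index zero in polynomial time; see also Kozlov, Tarasov and Khachiyan [14]. This covers the program

$$\text{minimize }\ \tfrac12x^TEx+c^Tx\qquad\text{subject to }\ Ax+b\ge0,\ \ x\ge0$$

when $E$ is positive semi-definite. Indeed, its Kuhn–Tucker conditions form the LCP with

$$z=\begin{bmatrix}x\\y\end{bmatrix},\qquad q=\begin{bmatrix}c\\b\end{bmatrix},\qquad M=\begin{bmatrix}E&-A^T\\A&0\end{bmatrix},$$

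and $M$ has the same index as $E$.

There are two obstacles to going further. The classical pivoting method, Lemke's algorithm [15], takes exponentially many steps on some positive definite problems [10]. Also, a single negative eigenvalue makes quadratic programming NP-hard [20]. At a Kuhn–Tucker point the objective equals $(c^Tx-b^Ty)/2$, so a bound on it can be appended to the LCP as one more row, with a zero column. Hence the LCP is NP-complete for $k\le2$.

This paper shows that, for every fixed $k$, both obstacles disappear under small random perturbations of the kind introduced by Spielman and Teng [21]. We treat three models.

* The vector $q$ and the skew-symmetric part of $M$ are perturbed. We bound the pivots of Lemke's algorithm (Theorem 1), and we find all solutions or show that none exists (Theorem 3).
* All data of a quadratic program are perturbed, the Hessian being given in factored form. We again bound the pivots (Theorem 2).
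* Only $q$ is perturbed, and the variables lie in a polytope. We find all solutions with a bound in which $k$ does not enter the exponent of the input size (Theorem 4).

The first two models need no condition number and no bound on the solutions. All results concern the perturbed problem, and all running times are expectations.

We write $|\cdot|$ for the Euclidean and operator norms, $e$ for the vector of ones, $e_S$ for the indicator vector of $S$, and $[n]=\{1,\dots,n\}$. The letter $C$ denotes sufficiently large absolute constants, and $g$ is a standard Gaussian vector. The first model is

$$M=\bar M+\sigma G,\qquad q=\bar q+\sigma g,\qquad |\bar M|\le1,\quad|\bar q|\le1,\quad0<\sigma\le1. \tag{1}$$

Here $G$ is skew-symmetric and independent of $g$, with independent standard Gaussian entries above the diagonal. Thus $M$ and $\bar M$ have the same index $k$.

The second model is the program

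$$\text{minimize }\ \tfrac12|Bx+d|^2-\tfrac12|Hx+f|^2+c^Tx\qquad\text{subject to }\ Ax+b\ge0,\ \ x\ge0, \tag{2}$$

where $H$ has $k$ rows and $B$ has any number of rows. Every quadratic objective with at most $k$ negative eigenvalues has this form, up to a constant. Collect the data in

$$D=\begin{bmatrix}c_0&-c^T\\b&A\\d&B\\f&H\end{bmatrix},$$

where $c_0$ is a dummy entry. The entries of $D$ are independent Gaussians with means in $[-1,1]$ and standard deviation $\sigma\in(0,1]$. Let $N$ be the number of rows plus the number of columns of $D$.

Lemke's algorithm, with covering vector $e$, works in the polyhedron

$$z\ge0,\qquad z_0\ge0,\qquad w=Mz+q+z_0e\ge0 .$$

For $S\subseteq[n]$, let $\Phi_S$ be the face on which $w_i=0$ for $i\in S$ and $z_i=0$ for $i\notin S$. In our models $q$ has a density given $M$, so the system is almost surely nondegenerate. The algorithm then follows distinct edges, each of the form $\Phi_S$, and makes one pivot at the end of each. It stops at a solution or on a ray, and for $k=0$ a ray proves that there is no solution [8, Section 4.4]. It therefore suffices to count the sets $S$ with $\Phi_S\ne\emptyset$.

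The count rests on one observation. A small translation of the data, chosen separately for each $S$, gives a point of $\Phi_S$ a definite margin in every complementary pair. Two such points with different $S$ have $(z-z')^T(w-w')$ negative and bounded away from zero. They must then be separated in the few directions in which this form can be negative. We state the lemmas as they are needed; their proofs are in the appendix.

**Lemma 1.** *Let $E_i$ be at most $2^N$ Borel sets in a Euclidean space, and let $t_i$ be vectors with $|t_i|\le1/(2\sqrt N)$. If no point lies in more than $\mu$ of the sets $E_i+t_i$, then $\sum_i\Pr(g\in E_i)\le3\mu+1$.*

For the next lemma, let $K$ be an $n\times n$ matrix of index $k$ whose symmetric part has no eigenvalue below $-1$. Let

$$\kappa\ge\max(1,|K|),\qquad 0<s\le1,\qquad \delta=\frac{s}{4n\sqrt\kappa}.$$

Fix $j\in[n]$. Call $S\subseteq[j]$ *admissible* for $(K,q)$ if there are $x,w\ge0$ and $\theta\in\mathbb R$ with

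$$w_i=0\ \ (i\in S),\qquad x_i=0\ \ (i\in[j]\setminus S),$$

$$e^Tx\le1,\qquad x^Tw\le\delta^2/8,\qquad|w-Kx-q-\theta e|_\infty\le\delta^2/16 .$$

**Lemma 2.** *If $q=a+sg$ with $a$ fixed, the expected number of admissible sets is at most $\sqrt\kappa\,(55/\delta)^{k+1}$.*

A projective change of variables removes the restriction $e^Tx\le1$. In model (1) put $K=M-qe^T+eq^T$, which has the same symmetric part as $M$. If $z\ge0$ and $x=z/(1+e^Tz)$, then

$$\frac{Mz+q}{1+e^Tz}=Mx+(1-e^Tx)q=Kx+q-(q^Tx)e . \tag{3}$$

The second equality holds for all $x$.

**Lemma 3.** *In model (1), let $s=\sigma/\sqrt{n+1}$. Given $K$, the vector $q$ is distributed as $a+sg'$, where $g'$ is standard Gaussian and independent of the random vector $a$. There is an event $\mathcal G$ of probability at least $1-2\cdot4^{-n}$ on which $|K|\le9n$, $|q|\le4\sqrt n$, and all entries of $G$ and $g$ have modulus at most $3n$.*

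**Lemma 4.** *For the Kuhn–Tucker LCP of (2), the expected number of sets $S$ with $\Phi_S\neq\emptyset$ is at most $(CN^7/\sigma)^{k+7}$.*

**Theorem 1.**

*(a) In model (1), the expected number of pivots of Lemke's algorithm is at most $\sqrt n\,(Cn^2/\sigma)^{k+1}$.*

*(b) Let $M$ be fixed, of index $k$, with $|M|\le1$, and let $q=\bar q+\sigma g$ with $\bar q$ arbitrary. For $R\ge\sigma$, the expected number of pivots that end at a point with $e^Tz\le R$ is at most $(CnR/\sigma)^{k+1}$.*

**Proof.** (a) Take $j=n$, $\kappa=9n$ and $s=\sigma/\sqrt{n+1}$. By (3), every $S$ with $\Phi_S\neq\emptyset$ is admissible for $(K,q)$, since the term in $z_0$ is absorbed by $\theta$. When $|K|\le9n$, condition on $K$ and $a$ and apply Lemma 2. Otherwise use the trivial bound $2^n$. The expectation is at most

$$3\sqrt n\,\bigl(660\,n\sqrt{n(n+1)}/\sigma\bigr)^{k+1}+2^n\cdot2\cdot4^{-n}.$$

(b) Divide $z,w,z_0$ and $q$ by $R$. Apply Lemma 2 with $K=M$, $j=n$, $\kappa=1$ and $s=\sigma/R$. ∎

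**Theorem 2.** *In model (2), the expected number of pivots of Lemke's algorithm is at most $(CN^7/\sigma)^{k+7}$. For $k=0$ the algorithm returns an optimal solution or shows that none exists.*

**Proof.** The bound follows from Lemma 4. For $k=0$ the matrix of the LCP is positive semi-definite, and the Kuhn–Tucker conditions characterize optimality. ∎

When $k>0$, Lemke's algorithm may stop on a ray although a solution exists. To process the problem completely, we use the polynomial algorithms of [1] and [14] as subroutines.

These require rational data. Let $[t]_\ell$ be the multiple of $2^{-\ell}$ in $[-2^\ell,2^\ell]$ nearest to $t$, with ties broken toward zero. We apply this rounding entrywise. Below, $L$ is the binary length of the unperturbed data and the parameters, and time is counted in bit operations.

**Theorem 3.** *In model (1), let $\bar M,\bar q,\sigma$ be rational, and replace $G,g$ by $[G]_\ell,[g]_\ell$, where $\ell\ge C\log(2n/\sigma)$. There is an algorithm that always returns the entire solution set of the LCP, as a possibly empty list of polyhedra. Its expected running time is at most $(2n/\sigma)^{C(k+1)}(L+\ell)^C$.*

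The proof uses a rational form of the spectral decomposition.

**Lemma 5.** *Let $M$ be rational, of index $k$, with no eigenvalue of its symmetric part below $-1$. In polynomial time one can find a rational $n\times k$ matrix $V$, with singular values in $[1,3]$, such that $x^TMx+\frac12|V^Tx|^2\ge0$ for all $x$.*

**Proof of Theorem 3.** Write $\tilde M,\tilde q$ for the rounded data and $M,q$ for the unrounded data. Take $\kappa,s,\delta$ as in Theorem 1(a). For $S\subseteq[n]$, the solutions with $w_i=0$ on $S$ and $z_i=0$ off $S$ form a polyhedron, which can be tested by linear programming. We need only select the sets to test.

If $|\tilde q|_\infty>5n$, select all of them. Otherwise compute $V$ for the symmetric part of $\tilde M$, which is that of $\bar M$, and put

$$w(x)=\tilde Mx+(1-e^Tx)\tilde q,\qquad y(x)=\bigl(V^Tx,\ \tfrac12(\tilde q+e)^Tx\bigr).$$

For every $c\in\mathbb R^{k+1}$, the function

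$$f_c(x)=x^Tw(x)+|y(x)-c|^2$$

is convex, because its quadratic part is $x^T\tilde Mx+|V^Tx|^2+\frac14((\tilde q-e)^Tx)^2$. If $x\ge0$ and $e^Tx\le1$, then $y(x)\in[-3n,3n]^{k+1}$. Choose a rational grid $Y$, with at most $(2n/\sigma)^{C(k+1)}$ points, that comes within $\delta/3$ of every point of this cube.

Search the binary tree whose nodes at level $j$ are the sets $S\subseteq[j]$. To such a node attach the polytope

$$x\ge0,\quad e^Tx\le1,\quad w(x)\ge0,\quad w_i(x)=0\ (i\in S),\quad x_i=0\ (i\in[j]\setminus S).$$

Keep the node if some $f_c$ with $c\in Y$ takes a value at most $\delta^2/8$ on this polytope. The test consists of $|Y|$ convex quadratic programs. Examine only the children of kept nodes, and select the kept nodes at level $n$.

A solution $z$ gives a point $x=z/(1+e^Tz)$ with $w(x)\ge0$ and $x^Tw(x)=0$. All nodes on the path to the support of $z$ are therefore kept, so the algorithm is correct.

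On $\mathcal G$ we have $|\tilde q|_\infty\le5n$, and every rounding error is at most $2^{-\ell}\le\delta^2/16$. The vector $w(x)$ is a convex combination of $\tilde q$ and the columns of $\tilde M$. By (3), every kept node is then admissible for the unrounded pair $(K,q)$. Lemmas 2 and 3 bound the expected number of such nodes by $\sqrt n\,(Cn^2/\sigma)^{k+1}$ at each level. Outside $\mathcal G$ at most $2^{n+1}$ sets are examined, which adds $O(1)$ to the expected number. ∎

We turn to the third model. Let $P=\{x:Ax+b\ge0\}$ be a nonempty polytope defined by $m$ inequalities. Denote by $\mathrm{VI}(M,q)$ the problem of finding

$$x\in P\quad\text{with}\quad(Mx+q)^T(x'-x)\ge0\quad\text{for all }x'\in P .$$

For a nonempty face $F$, let $N_F$ be its outer normal cone. The solution set is the union of the polytopes

$$X_F=\{x\in F:\ -(Mx+q)\in N_F\}.$$

**Theorem 4.** *Let $P,M,\bar q$ and $R,\nu,\sigma>0$ be rational. Suppose that $|x|\le R$ on $P$, that $M$ has index $k\ge1$, and that its symmetric part has no eigenvalue below $-\nu$. Let $q=\bar q+\sigma[g]_\ell$ with $\ell\ge L^C$, and put*

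$$\Omega=C^k\Bigl(1+\frac{\nu R}{\sigma\sqrt k}\Bigr)^k .$$

*There is an algorithm that always returns a list of sets $X_F$ whose union is the solution set of $\mathrm{VI}(M,q)$. The expected length of the list is at most $\Omega$, and the expected running time is at most $\Omega\,(L+\ell)^C$.*

We describe the algorithm first. Dividing $M,\bar q,\sigma$ by $\nu$, assume $\nu=1$. Take $V$ from Lemma 5 and put $M_1=M+VV^T$, so that $x^TM_1x\ge\frac12|V^Tx|^2$.

Each problem $\mathrm{VI}(M_1,p)$ has a solution, since $P$ is compact. After $P$ is translated into the nonnegative orthant, its Kuhn–Tucker conditions form an LCP of index zero. Hence a solution can be found in polynomial time. If $x,x'$ are solutions for $p,p'$, adding their defining inequalities gives

$$\tfrac12|V^T(x-x')|^2\le(x-x')^TM_1(x-x')\le-(p-p')^T(x-x').$$

Thus $t(p)=V^Tx$ does not depend on the solution chosen, and

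$$|t(p-Vu)-t(p-Vu')|\le2|u-u'|,\qquad|t(p)-t(p')|\le2\sqrt{R\,|p-p'|}. \tag{4}$$

The map $r_q(u)=t(q-Vu)-u$ is therefore 3-Lipschitz. If $x$ solves $\mathrm{VI}(M,q)$ and $u=V^Tx$, then $x$ solves $\mathrm{VI}(M_1,q-Vu)$, so $r_q(u)=0$. Also $|u|\le3R$.

Start with the cube $[-3R,3R]^k$. *Keep* a cube of side $h$ and center $u$ if $|r_q(u)|\le2h\sqrt k$. Split each kept cube into $2^k$ equal cubes, and continue down to a side $h_0$ specified below. A cube containing a zero of $r_q$ is always kept.

**Lemma 6.** *For $q^*=\bar q+\sigma g$ and every $\rho>0$,*

$$\mathbb E\ \mathrm{vol}\{u:|r_{q^*}(u)|\le\rho\}\le\Bigl(\frac{C\rho}{\sqrt k}\Bigr)^k\Bigl(1+\frac R{\sigma\sqrt k}\Bigr)^k .$$

It remains to pass from small cubes to exact solutions. Let $L_F$ be the linear space parallel to $F$, so that $N_F$ spans $L_F^\perp$. On the $n$-dimensional space $\mathrm{aff}\,F\times L_F^\perp$ define

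$$\Psi_F(x,y)=-(Mx+y),\qquad\Psi^1_F(x,y)=-(M_1x+y).$$

Let $Q_F$ and $Q_F^1$ be the images of $F\times N_F$ under these maps. Say that $F$ *settles* a cube if $\Psi^1_F$ is bijective and $q-Vu\in\mathrm{int}\,Q^1_F$ for all $u$ in the cube. This can be checked at the $2^k$ corners by linear programming.

**Lemma 7.**

*(a) If $F$ settles a cube, then for each $u$ in the cube $\mathrm{VI}(M_1,q-Vu)$ has exactly one solution, and it lies in the relative interior of $F$. Every solution $x$ of $\mathrm{VI}(M,q)$ with $V^Tx$ in the cube belongs to $X_F$.*

*(b) There are at most $2^{2m+1}$ hyperplanes, independent of $q$, and a number $\Lambda=2^{L^{O(1)}}$ with the following property. If $q$ has distance greater than $\Lambda h$ from each hyperplane, then every kept cube of side $h$ is settled by some face.*

For each kept cube of side $h_0$, the algorithm takes the smallest face $F$ containing the solution computed at its center, and checks whether $F$ settles the cube. If all checks succeed, it returns the distinct sets $X_F$ so obtained. Otherwise it enumerates all faces, of which there are at most $2^m$.

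**Proof of Theorem 4.** Correctness follows from Lemma 7(a). Choose $h_0=6R\,2^{-J}$, with $J$ polynomial in $L$, so that

$$2^{2m+2}\Lambda h_0/\sigma\le2^{-m}.$$

The event $|g|_\infty>2^\ell$ has probability at most $n4^{-\ell}$. The algorithm never examines more than $2^{k(J+1)}$ cubes and $2^m$ faces. For $\ell\ge L^C$, this event adds at most one to each expected count. Outside it, both $|q-q^*|$ and $2\sqrt{R|q-q^*|}$ are at most $h_0$.

By (4), every point of a kept cube of side $h\ge h_0$ then satisfies $|r_{q^*}(u)|\le5h\sqrt k$. Apply Lemma 6 and divide by $h^k$. The expected number of kept cubes at each of the $J+1$ levels is at most $C^k(1+R/(\sigma\sqrt k))^k$. Each kept cube costs $2^k(L+\ell)^{O(1)}$ operations.

If a check fails, Lemma 7 places $q^*$ within $2\Lambda h_0$ of one of the hyperplanes. For one hyperplane this has probability at most $2\Lambda h_0/\sigma$, so the total probability is at most $2^{-m}$. The enumeration therefore adds at most one face in expectation. ∎

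**Corollary.** *With the perturbation, hypotheses and expected running time of Theorem 4, one can compute exactly:*

*(a) a global minimizer of $\frac12x^TEx+q^Tx$ over $P$, where $M=E$ is symmetric;*

*(b) all solutions of the LCP with $e^Tz\le R$;*

*(c) all Nash equilibria of a bimatrix game $(A_1,A_2)$ with $\mathrm{rank}(A_1+A_2)=k$, when each pure strategy gives its player an independent extra payoff $\sigma[g_i]_\ell$. Here $R=2$ and $\nu\ge|A_1+A_2|/2$.*

**Proof.** (a) Every minimizer solves $\mathrm{VI}(E,q)$. For $x,x'\in X_F$ the gradients at both points are orthogonal to $x-x'$, so the objective is constant on $X_F$. Compare one point from each nonempty listed set.

(b) Take $P=\{z\ge0:e^Tz\le R\}$ and intersect each $X_F$ with $\{z:Mz+q\ge0\}$.

(c) Let $P$ be the product of the two strategy simplices, and let $M=-\begin{bmatrix}0&A_1\\A_2^T&0\end{bmatrix}$. The negative eigenvalues of its symmetric part are minus one half of the nonzero singular values of $A_1+A_2$. ∎

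The bound $\Omega$ on the length of the list is best possible for small $\sigma$, apart from the value of $C$. To see this, let $\sigma=1/(5T)$ with $T$ a positive integer, and let $P$ have the vertices $v_i=(t_i,t_i^2/2)$, where $t_i=i/T$ and $0\le i\le T$. Take $M=\mathrm{diag}(-1,0)$ and $\bar q=(0,1)$. With probability greater than $0.46$ we have $|g|_\infty\le1$, and then for $j\ne i$

$$(Mv_i+q)^T(v_j-v_i)\ge\tfrac12(t_j-t_i)^2-2\sigma|t_j-t_i|>0 .$$

Every vertex is then an isolated solution. The product of $k$ copies has index $k$, $\nu=1$, radius at most $2\sqrt k$, and at least $(11\sigma)^{-k}$ isolated solutions in expectation.

We close with three remarks. First, some restriction on the perturbation is natural. Independent noise in all entries would turn $\bar M=0$ into a general random matrix, for which the expected number of cones met by Lemke's ray is exponential [18]. General bimatrix games have no smoothed polynomial algorithm unless PPAD has randomized polynomial algorithms [7]. We claim no new worst-case bound. The recent worst-case results [9], [17] require a sufficient matrix and depend on its handicap, which our theorems do not.

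Second, for linear programs the average and smoothed behavior of pivoting is well understood [2], [5], [21], with sharper bounds than Theorem 2 gives. The Lasso path, a special parametric quadratic program, is treated in [16]. The idea that perturbed right-hand sides and costs give most bases large slacks and multipliers comes from [13] and [4]. Here it is combined with a packing argument for the form $z^Tw$. We know of no earlier smoothed bound for Lemke's algorithm on general convex quadratic programs. Theorem 2 is a counterpart, for pivoting, of the observation in [1] that the quadratic term does not destroy polynomiality.

Finally, grids in the negative eigenspace were used for approximation by Vavasis [22], and for games of fixed rank by Kannan and Theobald [11]. The node test in Theorem 3 is of this kind. Exact equilibria can be found in polynomial time for rank one [3], while rank three is PPAD-hard [19]. Kelner and Nikolova [12] proved a smoothed bound for quasi-concave objectives of low rank; part (a) of the Corollary allows a convex part of any rank. The passage from limited precision to exact answers under random data follows Beier and Vöcking [6].

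## APPENDIX

We use the standard fact that a ball of radius $\rho$ in $\mathbb R^k$ contains at most $(1+2\rho/r)^k$ points at mutual distance at least $r$. In particular it can be covered by that many balls of radius $r$. The symbol $\Delta$ denotes the difference between the values of a quantity at two points.

**Proof of Lemma 1.** For a Borel set $E$,

$$\Pr(g\in E+t)=\mathbb E\bigl[1_E(g)\exp(-t^Tg-|t|^2/2)\bigr].$$

We have $t^Tg\le|t|\sqrt{2N}$ except with probability $\exp(-N)$. If this holds and $|t|\le1/(2\sqrt N)$, the exponential factor is at least $\exp(-1/\sqrt2-1/8)>1/3$. Therefore

$$\Pr(g\in E_i)\le3\Pr(g\in E_i+t_i)+\exp(-N).$$

Sum over $i$. ∎

**Proof of Lemma 2.** Put $\alpha=s/(4n\kappa)$ and $\beta=s/(4n)$, so that $\alpha\beta=\delta^2$. Call $S$ *robust* if it satisfies the conditions for admissibility with $e^Tx\le2$ in place of $e^Tx\le1$, and in addition

$$x_i\ge\alpha\ \ (i\in S),\qquad w_i\ge\beta\ \ (i\in[j]\setminus S).$$

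Let $\tau_S=\beta e_{[j]\setminus S}-\alpha Ke_S$. If $(x,w,\theta)$ shows that $S$ is admissible for $q$, then $(x+\alpha e_S,\ w+\beta e_{[j]\setminus S},\ \theta)$ shows that $S$ is robust for $q+\tau_S$. Indeed, neither $x^Tw$ nor the residual changes. Moreover $|\tau_S|\le s/(2\sqrt n)$. By Lemma 1, it remains to bound the number of robust sets for an arbitrary fixed $q$.

Choose a witness $(x,w,\theta)$ for each nonempty robust set, and put $t=e^Tx$. For two different sets, some index lies in exactly one of them. Hence

$$\Delta x^T\Delta w=x^Tw+x'^Tw'-x^Tw'-x'^Tw\le\tfrac14\delta^2-\delta^2 .$$

The two residuals differ by at most $\delta^2/8$ in each coordinate, and $|\Delta x|_1\le4$. It follows that

$$\Delta x^TK\Delta x+\Delta\theta\,\Delta t\le-\delta^2/4 . \tag{5}$$

Let the columns of $U$ be orthonormal eigenvectors for the $k$ negative eigenvalues of the symmetric part of $K$. Attach to each witness the point

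$$y=\Bigl(U^Tx,\ \tfrac12\bigl(\theta/\sqrt\kappa-\sqrt\kappa\,t\bigr)\Bigr)\in\mathbb R^{k+1}.$$

Since $ab\ge-(a-b)^2/4$, the left side of (5) is at least $-|\Delta y|^2$. Thus $|\Delta y|\ge\delta/2$.

We have $|U^Tx|\le2$. Since $S$ is nonempty, $\min_iw_i=0$, and so

$$|\theta+\min_iq_i|\le|Kx|+\delta^2/16\le3\kappa .$$

The last coordinate of $y$ therefore lies in a fixed interval of length $4\sqrt\kappa$. Cover the ball of radius 2 by at most $(33/\delta)^k$ balls of radius $\delta/8$, and the interval by at most $17\sqrt\kappa/\delta$ intervals of length $\delta/4$. Each product has diameter less than $\delta/2$, so it contains at most one of the points.

Counting the empty set as well, we may take $\mu=1+17\cdot33^k\sqrt\kappa\,\delta^{-k-1}$. Then $3\mu+1\le\sqrt\kappa\,(55/\delta)^{k+1}$. ∎

**Proof of Lemma 3.** Knowing $K$ is the same as knowing $W=G-ge^T+eg^T$. The joint density of $g$ and the entries of $W$ above the diagonal is proportional to

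$$\exp\Bigl(-\tfrac12|g|^2-\tfrac12\sum_{i<j}(W_{ij}+g_i-g_j)^2\Bigr).$$

Given $W$, the vector $g$ is therefore Gaussian with covariance

$$\bigl((n+1)I-ee^T\bigr)^{-1}=\frac{I+ee^T}{n+1}.$$

Splitting off the summand $I/(n+1)$ proves the first assertion.

Let $\mathcal G$ be the event that $|g|^2\le9n$ and $\sum_{i<j}G_{ij}^2\le8n^2$. A sum of $r$ independent squared standard Gaussians exceeds $\lambda$ with probability at most $2^{r/2}\exp(-\lambda/4)$. So each condition fails with probability at most $4^{-n}$. On $\mathcal G$ the entries have modulus at most $3n$, and $|G|\le4n$, $|M|\le5n$, $|q|\le4\sqrt n$. Finally $|qe^T-eq^T|\le|q||e|\le4n$. ∎

**Proof of Lemma 4.** Index $\mathbb R^N$ by the columns and then the rows of $D$, and put

$$Z=\begin{bmatrix}0&-D^T\\D&0\end{bmatrix}.$$

Given a point $(x,y,z_0)$ of some $\Phi_S$, let

$$X=(1,x),\qquad Y=\bigl(1,\ y,\ -(Bx+d),\ Hx+f\bigr),$$

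$$\xi=\bigl(X/|X|_\infty,\ Y/|Y|_\infty\bigr),\qquad\eta=Z\xi .$$

There are a column index $a$, a row index $a'$ and a sign $\epsilon$ with

$$|\xi|_\infty\le1,\qquad\xi_a=1,\qquad\xi_{a'}=\epsilon. \tag{6}$$

Let $I_1$, $I_2$ and $I_3$ consist of the indices belonging to $x$, to $y$ and to the rows of $B$, respectively, with $a$ and $a'$ removed. Put $I=I_1\cup I_2$. The remaining indices form a set $O$ of size at most $k+4$.

Replace $S$ by its intersection with $I$. With $\theta_1=z_0/|Y|_\infty$, $\theta_2=z_0/|X|_\infty$ and $\rho=|Y|_\infty/|X|_\infty$, the definitions give

$$\begin{gathered}\xi_i\ge0,\qquad\omega_i:=\eta_i+\theta_l\ge0\qquad(i\in I_l,\ l=1,2),\\ \omega_i=0\ \ (i\in S),\qquad\xi_i=0\ \ (i\in I\setminus S),\qquad\eta_i=-\rho\,\xi_i\ \ (i\in I_3).\end{gathered} \tag{7}$$

There are at most $N^2/2$ triples $(a,a',\epsilon)$, and at most four sets have a given intersection with $I$. At the cost of a factor $2N^2$, we may thus fix the triple and count the sets $S\subseteq I$ for which (6) and (7) have a solution with $\theta_1,\theta_2\in\mathbb R$ and $\rho>0$.

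Put $\Gamma=2N+1$ and $\Lambda=N(\Gamma+1)$. The probability that some entry of $D$ exceeds $\Gamma$ in modulus is at most $2N^2\exp(-2N^2)\le2^{-N}$. This event contributes at most one to the original expectation.

Call an entry of $D$ *free* if it lies in column $a$ or in row $a'$, but not in both. Condition on all other entries, assuming them bounded by $\Gamma$. Let $E_S$ be the event that the free entries are also bounded by $\Gamma$ and that (6), (7) have a solution. On $E_S$ we may choose $|\theta_l|\le\Lambda$. Indeed, $|\eta|_\infty\le\Lambda$; if $S$ meets $I_l$ the bound is automatic, and otherwise $\theta_l=\Lambda$ serves.

*The translation.* Put $\delta=\sigma/(2N\Lambda)$. For $i\notin\{a,a'\}$ define

$$\lambda_i=\delta\,(e_{I\setminus S}-Ze_S)_i .$$

These numbers do not depend on the free entries, and $|\lambda|\le\sqrt N\,\delta\Lambda=\sigma/(2\sqrt N)$. For each row index $i\ne a'$, add $\lambda_i$ to $Z_{ia}$. For each column index $i\ne a$, add $\epsilon\lambda_i$ to $Z_{ia'}$. Make the opposite changes in the transposed positions. This is a translation of the free entries of $D$ through the distance $|\lambda|$.

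Replace $\xi$ by $\xi+\delta e_S$. For $i\notin\{a,a'\}$, the new $\eta_i$ equals the old one plus $\delta(e_{I\setminus S})_i$. So after the translation (7) still holds, with

$$\xi_i\ge\delta\ (i\in S),\quad\omega_i\ge\delta\ (i\in I\setminus S),\quad|\xi|_\infty\le2,\quad|\eta|_\infty\le2\Lambda,\quad|\theta_l|\le\Lambda. \tag{8}$$

*The packing.* Fix $Z$, and choose a solution of (7), (8) for each $S$ that has one. Put $t_l=\sum_{i\in I_l}\xi_i$. For two different sets, $\sum_{i\in I}\Delta\xi_i\Delta\omega_i\le-\delta^2$. Since $Z$ is skew-symmetric, $\Delta\xi^T\Delta\eta=0$. Therefore

$$\delta^2\le-\sum_{l=1}^2\Delta\theta_l\Delta t_l+\sum_{i\in O}\Delta\xi_i\Delta\eta_i+\sum_{i\in I_3}\Delta\xi_i\Delta\eta_i . \tag{9}$$

Write $\rho=\tan^2\phi$ with $0<\phi<\pi/2$, and let $\zeta=(\xi_i-\eta_i)_{i\in I_3}$. On $I_3$ we have $\xi=\zeta\cos^2\phi$ and $\eta=-\zeta\sin^2\phi$, and $|\zeta|\le3\sqrt N\Lambda$. Abbreviate the cosines and sines at the two points by $c,s,c',s'$. The last sum in (9) equals

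$$-c^2s^2|\zeta|^2-c'^2s'^2|\zeta'|^2+(c^2s'^2+c'^2s^2)\,\zeta^T\zeta'\ \le\ (cs'-c's)^2|\zeta||\zeta'|\ \le\ 9N\Lambda^2(\Delta\phi)^2 .$$

Apply $uv\le(u+v)^2$ to the other terms of (9). It follows that the points

$$\bigl(\theta_1-t_1,\ \ \theta_2-t_2,\ \ (\xi_i+\eta_i)_{i\in O},\ \ 3\sqrt N\Lambda\,\phi\bigr)$$

are at mutual distance at least $\delta$. They have at most $k+7$ coordinates, each of modulus at most $5\sqrt N\Lambda$. Their number is thus at most $(CN\Lambda/\delta)^{k+7}$, and $N\Lambda/\delta=O(N^6/\sigma)$. Apply Lemma 1 to the standardized free entries, and multiply by $2N^2$. ∎

**Proof of Lemma 5.** Let $S$ be the symmetric part of $M$. Root bounds for its characteristic polynomial give a rational $\gamma\in(0,1]$ of polynomial length such that every nonzero eigenvalue has modulus at least $\gamma$. If $U$ is an orthonormal basis of the negative eigenspace, then $S+2UU^T$ vanishes on $\ker S$ and is at least $\gamma I$ on the range of $S$.

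The negative eigenvalues are separated from the others by $\gamma$. A standard symmetric eigenvalue computation with polynomially many digits therefore gives a rational matrix within $\gamma/10$ of $2U$, for some such basis $U$. Project its columns orthogonally onto the range of $S$. This is a rational operation that does not increase the error. Call the result $V$.

The singular values of $V$ lie in $[1.9,2.1]$, and $|\frac12VV^T-2UU^T|\le\gamma/4$. Since $V^T$ vanishes on $\ker S$, the matrix $S+\frac12VV^T$ is positive semi-definite. ∎

**Proof of Lemma 6.** Write $\sigma g=g_\perp+V\gamma$ with $V^Tg_\perp=0$. The two parts are independent. Since the singular values of $V$ lie in $[1,3]$, the density of $\gamma$ satisfies

$$\varphi(\gamma)\le3^k(2\pi\sigma^2)^{-k/2}\exp\bigl(-|\gamma|^2/2\sigma^2\bigr).$$

Fix $g_\perp$ and put $T(v)=t(\bar q+g_\perp-Vv)$. With $v=u-\gamma$ we have $r_{q^*}(u)=T(v)-v-\gamma$. By Fubini's theorem, the expected volume equals

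$$\int_{|y|\le\rho}\ \int_{\mathbb R^k}\varphi\bigl(T(v)-v-y\bigr)\,dv\,dy .$$

The values of $T$ lie in a ball of radius $3R$. Cover it by $\mu\le(1+6R/(\sigma\sqrt k))^k$ balls of radius $\sigma\sqrt k$, with centers $c_i$. If $T(v)$ lies in the $i$-th ball, then

$$|T(v)-v-y|^2\ge\tfrac12|c_i-v-y|^2-\sigma^2k .$$

The integrand is therefore at most

$$3^k(2\pi\sigma^2)^{-k/2}\exp(k/2)\sum_i\exp\bigl(-|c_i-v-y|^2/4\sigma^2\bigr).$$

Its integral over $v$ is at most $7^k\mu$, for every $y$. The ball $|y|\le\rho$ has volume at most $(5\rho/\sqrt k)^k$. ∎

**Proof of Lemma 7.** (a) Let $p=q-Vu$ and $(x,y)=(\Psi_F^1)^{-1}(p)$. Then $x$ and $y$ lie in the relative interiors of $F$ and $N_F$, and $x$ solves $\mathrm{VI}(M_1,p)$. Let $x'$ be any solution, and put $y'=-(M_1x'+p)$.

Both $y^T(x'-x)$ and $y'^T(x-x')$ are nonpositive. Their sum is $(x'-x)^TM_1(x'-x)\ge0$, so both vanish. The first equality gives $x'\in F$. The second shows that $y'$ attains its maximum over $P$ at a relative interior point of $F$, so $y'\in L_F^\perp$. Injectivity of $\Psi_F^1$ now gives $(x',y')=(x,y)$.

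In particular, let $x'$ solve $\mathrm{VI}(M,q)$ with $V^Tx'=u$. Then $x'$ solves $\mathrm{VI}(M_1,p)$, so $x'\in F$ and $-(Mx'+q)=y\in N_F$.

(b) If $\Psi_F$ is not bijective, list one hyperplane containing its image. Otherwise list the facet hyperplanes of $Q_F$. There are at most $m+2^m$ of them, since $Q_F$ is affinely isomorphic to $F\times N_F$ and $N_F$ has at most $m$ generators. In all, at most $2^{2m+1}$ hyperplanes are listed.

If $\Psi_F$ is bijective, so is $\Psi_F^1$. Indeed, suppose that $M_1\xi+\eta=0$ with $\xi\in L_F$ and $\eta\in L_F^\perp$. Then $\xi^TM_1\xi=0$, so $V^T\xi=0$. Hence $M\xi+\eta=0$ and $\xi=\eta=0$.

In that case $\Theta_F=\Psi_F\circ(\Psi_F^1)^{-1}$ is an affine bijection taking $Q_F^1$ onto $Q_F$. By Cramer's rule, all these maps have Lipschitz constant at most some $\Lambda_0=2^{L^{O(1)}}$. Put $\Lambda=(2\Lambda_0+6)k$.

Now take a kept cube with center $u$ and side $h$. Let $x$ solve $\mathrm{VI}(M_1,q-Vu)$, and let $F$ be the smallest face containing $x$. Then $y=-(M_1x+q-Vu)$ lies in $N_F$, and

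$$q':=\Psi_F(x,y)=q+Vr_q(u)\in Q_F,\qquad|q'-q|\le6h\sqrt k .$$

Thus the closed ball of radius $\Lambda h$ about $q$ meets $Q_F$. By hypothesis it meets no listed hyperplane. It follows that $\Psi_F$ is bijective and that the ball lies in the interior of $Q_F$. Since $\Theta_F(q-Vu)=q'$, every $u'$ in the cube satisfies

$$|\Theta_F(q-Vu')-q|\le\tfrac32\Lambda_0h\sqrt k+6h\sqrt k\le\Lambda h .$$

Hence $q-Vu'\in\mathrm{int}\,Q_F^1$, and $F$ settles the cube. ∎
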